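# All Approximate Symmetries of a Graph Are Exact Symmetries of One Nearby Graphon

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation of the nodes of a graph can be an approximate symmetry in two senses: it can nearly preserve the graph, or it can exactly preserve a nearby graph. The first sense is the one that a stable graph neural network (GNN) respects. The second is the one that an equivariant architecture can enforce. We determine how the two are related in the cut norm. Our main theorem states that every graph is $\epsilon$-close to a single graphon on which *all* of its $\delta$-near-automorphisms become exact automorphisms, each after a change on an $\epsilon$-fraction of the domain. Here $\delta=\exp(-\mathrm{poly}(1/\epsilon))$ does not depend on the number of nodes. For one permutation at a time, the graphon can be a graph coarsening, and the optimal threshold is $\delta=\exp(-\Theta(\epsilon^{-2}))$. For two permutations, no coarsening and no other permutation group need exist. It follows that graphon symmetries always give a hypothesis class that respects all near-automorphisms and approximates graph convolution, while permutation groups sometimes cannot. It also follows that approximately equivariant mappings are precisely the restrictions of cut-continuous GNNs to a fixed graph. The main tool is an effective theorem that rounds word balls in the orthogonal group to closed subgroups.

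## 1 Introduction

When signals live on a fixed graph $G$ with adjacency matrix $A$, the symmetries available to a learner are the automorphisms of $G$, and a large graph usually has none. Huang, Levie and Villar [1] proposed to borrow symmetries from a coarsened graph $G'$ that is close to $G$ in cut distance. Each coarsening induces a permutation group $\mathcal G_{G\to G'}$, and each group defines a hypothesis class of equivariant maps. Choosing among these classes is their *symmetry model selection* problem.

The symmetries that a target map inherits from $G$ have a different description. Suppose that the target is computed from $A$ by a rule that ignores node labels and is continuous in the cut norm. It is then nearly equivariant under every permutation $\pi$ with

$$\|A^\pi-A\|_\square\le\delta,\qquad\text{where } A^\pi(x,y)=A(\pi x,\pi y). \tag{1}$$

These *near-automorphisms* do not form a group. Once $G$ has $N\ge4/\delta$ nodes they include all transpositions, so averaging over the group they generate erases the graph. Even the powers of a single near-automorphism can drift far from preserving $A$. It is therefore unclear whether coarsenings account for all near-automorphisms, and whether any one exactly symmetric model accounts for them together.

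We answer both questions, with bounds that are independent of $N$. Our contributions are:

1. We prove that all near-automorphisms of a graph lift to exact automorphisms of one nearby graphon, on which they act through a compact Lie group. The proof rests on an effective rounding theorem in $O(k)$. (See Section 3.)
2. We prove that each single near-automorphism is close to a symmetry of a coarsening, at the optimal rate $\epsilon\asymp1/\sqrt{\log(1/\delta)}$, and that this fails for pairs. (See Section 4.)
3. We deduce a separation between permutation groups and graphon symmetries as sources of hypothesis classes, and we characterize the approximately equivariant mappings of [1]. (See Section 5.)

### 1.1 Related Work

**Approximate Symmetries and Model Selection.** The closest work is [1]. It defines approximate symmetries through nearby graphs and proves a bias-variance formula for each choice of group. Later work builds one network for many permutation subgroups [2], or learns an unknown subgroup from data [3, 4]. In network science, near-automorphisms are measured in the Frobenius norm [5, 6]. De Cabo and Lacasa [6] count them and point out that they are not closed under composition. To our knowledge, the passage from (1) to exact symmetry has not been studied.

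**Symmetries of Graphons.** Lovász and Szegedy [7] showed that the automorphism group of a suitably normalized graphon is compact. Szegedy's symmetry preserving regularity lemma [8] approximates a graph by a step function that its exact automorphisms nearly preserve. Bick and Sclosa [9] pass from symmetries of a limit graphon to approximate symmetries of finite systems. The last two results go from exact to approximate symmetry, and ours go in the opposite direction. From [7, 8] we take the idea of representing symmetries on the leading eigenspaces.

**Stability and Approximate Groups.** Ulam stability corrects an almost homomorphism from a group that is given in advance [10, 11]. In our problem the group has to be found. Work on approximate subgroups of Lie groups and metric groups [12, 13, 14] describes sets of small doubling, whereas we need Hausdorff approximation by a subgroup, with explicit dependence on the dimension. Our rounding theorem begins with pigeonhole arguments familiar from Hilbert's fifth problem [15]. Its last two steps are inspired by the embedding through smoothed distance functions in Fukaya's fibration theorem [16] and by density ridge estimation [17]. The obstruction in Theorem 5 is the one that Turing [18] found for approximating Lie groups by finite groups. Lemma 8 is a standard perturbation argument; compare [19].

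## 2 Problem Setup: Near-Automorphisms of a Fixed Graph

**Notations.** The set $[N]$ carries the uniform probability measure, and $\mathcal S_N$ is its permutation group. Kernels act as integral operators, so $(Au)(x)=\mathbb E_yA(x,y)u(y)$. We write $P_\pi u=u\circ\pi$, which gives $A^\pi=P_\pi AP_\pi^{-1}$. The letters $C,c$ and the constants in $O(\cdot)$ are positive and absolute.

**Cut Norm.** We use $\|U\|_\square=\sup_{|u|\le1}\|Uu\|_1$, which lies between one and four times the version defined with sets. It is bounded by $\|U\|_1$ and by $\|U\|_{\rm op}$. It is unchanged by transposition and by measure preserving bijections in either variable, and conditional expectations do not increase it. If $U$ is symmetric and $|U|\le1$, then

$$\|U\|_{\rm op}^2\le\|U\|_\square. \tag{2}$$

Indeed, if $Uu=\lambda u$ with $\|u\|_\infty=1$, then $|\lambda|\le\|u\|_1$ and $|\lambda|\|u\|_1\le\|U\|_\square$.

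**Graphs.** A graph $G$ is given by a symmetric matrix $A\in[0,1]^{N\times N}$. The *defect* of $\pi\in\mathcal S_N$ is $\operatorname{def}(\pi)=\|A^\pi-A\|_\square$. It is subadditive under composition and invariant under inversion. The set of *$\delta$-near-automorphisms* is $\mathcal A_G^\delta=\{\pi:\operatorname{def}(\pi)\le\delta\}$.

**Graph Coarsening.** A coarsening $G'$ is a partition of $[N]$ into clusters, together with a symmetric $B\in[0,1]^{N\times N}$ that is constant on each product of two clusters. Its *error* is $\|A-B\|_\square$. The group $\mathcal G_{G\to G'}$ consists of the permutations that map clusters onto clusters and preserve $B$. This is the group of [1, Definition 3]. Our convention differs from [1] in one respect: the cluster assignment is part of the data, and the error is measured at that assignment.

**Graphons.** A graphon is a symmetric measurable $W:[0,1]^2\to[0,1]$. An *automorphism* of $W$ is a measure preserving bijection $T$ of $[0,1]$ such that $W^T(\alpha,\alpha'):=W(T\alpha,T\alpha')$ equals $W$. Null sets are ignored throughout. Let $\iota:[0,1]\to[N]$ send the $x$-th of $N$ equal intervals to $x$, and let $W_G(\alpha,\alpha')=A(\iota\alpha,\iota\alpha')$. We say that $T$ *$\epsilon$-follows* $\pi$ if $\iota\circ T=\pi\circ\iota$ outside a set of measure at most $\epsilon$.

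## 3 Exact Symmetry via Graphons

Our main result produces one graphon that serves all near-automorphisms.

**Theorem 1 (Simultaneous Lifting).** *Let $0<\epsilon\le1/2$ and $\delta=\exp(-C\epsilon^{-8}\log(1/\epsilon))$. For every graph $G$ there is a graphon $W$ with $\|W-W_G\|_\square\le\epsilon$ such that every $\pi\in\mathcal A_G^\delta$ is $\epsilon$-followed by an automorphism $T_\pi$ of $W$.*

*Moreover, there are $k\le C\epsilon^{-2}$, a map $z:[0,1]\to\mathbb R^k$, and a closed subgroup $\mathcal K\le O(k)$ preserving the law of $z$, such that:*

1. *$W(\alpha,\alpha')=w(z(\alpha),z(\alpha'))$ for a $\mathcal K$-invariant kernel $w$;*
2. *$z\circ T_\pi=g_\pi z$ for some $g_\pi\in\mathcal K$.*

In words, the graph has a latent geometry of bounded dimension, and its near-automorphisms are rigid motions of that geometry. Theorem 4 below shows that $\delta$ must be exponentially small in a power of $1/\epsilon$.

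The proof is in Appendix B.1. Near-automorphisms act almost orthogonally on the leading eigenvectors of $A$, which gives a set $S\subset O(k)$. Words of moderate length in $S$ still come from permutations of small defect, but very long words need not. We therefore need a subgroup that is close to a word ball of controlled radius.

**Theorem 2 (Rounding Word Balls).** *Let $0<\eta\le1/2$, and let $S\subset O(k)$ be a finite set with $I\in S=S^{-1}$. There are an integer $1\le n\le(2k)^{Ck^4}\eta^{-Ck^2}$ and a closed subgroup $\mathcal K\le O(k)$ such that $S^n$ and $\mathcal K$ are within Hausdorff distance $\eta$ in the Frobenius norm.*

The bound does not depend on $|S|$. A compactness argument would give some unspecified bound $n(k,\eta)$, so the content of Theorem 2 is its effectiveness. We obtain $\mathcal K$ as the stabilizer of a mode of a Gaussian-smoothed orbit (Appendix A).

## 4 Exact Symmetry via Graph Coarsening

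We now ask when the graphon can be replaced by a coarsening. This is always possible for a single permutation. The proofs for this section are in Appendix B.2.

**Theorem 3 (Completeness of Coarsening).** *Let $0<\epsilon\le1/2$ and $\delta=\exp(-C\epsilon^{-2})$. For every graph $G$ and every $\pi\in\mathcal A_G^\delta$, there is a coarsening $G'$ with error at most $\epsilon$ and at most $\exp(C\epsilon^{-2})$ clusters, such that some $\sigma\in\mathcal G_{G\to G'}$ differs from $\pi$ on at most $\epsilon N$ nodes.*

**Theorem 4 (Lower Bound).** *For every large prime $N$ there are a graph $G$ on $N$ nodes and $\pi\in\mathcal A_G^{3/N}$ with the following property. If $\|W-W_G\|_\square\le c/\sqrt{\log N}$, then no automorphism of the graphon $W$ $c$-follows $\pi$.*

Hence the threshold in Theorem 3 is optimal up to the constant $C$, even if graphons are allowed in place of coarsenings.

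The coarsening in Theorem 3 depends on $\pi$, and the next result shows that it must. For a signal $X$ with several channels, $\|X\|_1$ denotes the mean absolute value over nodes and channels.

**Theorem 5 (No Common Permutation Group).** *There is $0<c<1$ such that for every $\delta>0$ there are a graph $G$, permutations $\pi_1,\pi_2\in\mathcal A_G^\delta$, and a signal $X:[N]\to[-1,1]^3$ with the following property. No group $\mathcal G\subseteq\mathcal A_G^c$ contains $\sigma_1,\sigma_2$ with $\|X\circ\sigma_i-X\circ\pi_i\|_1\le c$ for $i=1,2$.*

In particular, no coarsening of error $c/2$ has two symmetries that agree with $\pi_1$ and $\pi_2$ outside $cN/2$ nodes. The graphs are discretized spheres, and $X$ is the position of a node. Thus the passage to graphons in Theorem 1 cannot be avoided.

## 5 Applications

The proofs for this section are in Appendix B.3.

### 5.1 Application: Symmetry Model Selection

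Consider signals with values in $[-1,1]^3$, and maps from signals to signals that are $1$-Lipschitz for $\|\cdot\|_1$. A class $\mathcal H$ of such maps is *$(\epsilon,\delta)$-faithful* to $G$ if:

1. (expressivity) some $f\in\mathcal H$ satisfies $\|f(X)-AX\|_1\le\epsilon$ for all $X$;
2. (regularity) every $f\in\mathcal H$ satisfies $\|f(X\circ\pi)-f(X)\circ\pi\|_1\le\epsilon$ for all $X$ and all $\pi\in\mathcal A_G^\delta$.

For $\mathcal G\le\mathcal S_N$, let $\mathcal H_{\mathcal G}$ be the class of $\mathcal G$-equivariant $1$-Lipschitz maps. For a graphon $W$, let $\mathcal H_W$ consist of the maps $X\mapsto\operatorname{pool}(F(X\circ\iota))$. Here $F$ is a $1$-Lipschitz map of signals on $[0,1]$ that commutes with all automorphisms of $W$, and $\operatorname{pool}$ averages over each of the $N$ intervals.

**Corollary 6 (Faithful Hypothesis Classes).**

*(a) With $W$ and $\delta$ as in Theorem 1, the class $\mathcal H_W$ is $(4\epsilon,\delta)$-faithful to $G$.*

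*(b) There is $c>0$ such that for every $\delta>0$, some graph has no $(c,\delta)$-faithful class of the form $\mathcal H_{\mathcal G}$.*

On the graphs of part (b), every permutation group is either too large to express graph convolution or too small to enforce the near-automorphisms. By part (a), graphon symmetries meet both requirements on every graph.

### 5.2 Application: Active and Passive Symmetries

Let $\mu$ be an $\mathcal S_N$-invariant distribution on signals. The group $\mathcal S_N$ acts isometrically on signal-valued maps $f\in L^2(\mu)$ by $f^\pi(X)=f(X\circ\pi^{-1})\circ\pi$. Let $\mathcal Q_{\mathcal G}$ be the orthogonal projection onto the $\mathcal G$-equivariant maps, and let $\kappa$ be bounded and nondecreasing with $\kappa(0+)=0$.

Following [1, Definition 4], $f$ is *approximately equivariant with rate $\kappa$* if $\|f-\mathcal Q_{\mathcal G_{G\to G'}}f\|_\mu\le\kappa(\epsilon)$ for every coarsening of error at most $\epsilon$. This is an active symmetry condition on the fixed graph $G$.

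Its passive counterpart involves all graphs. A *GNN with modulus $\omega$* is any map $F$ from graphs on $[N]$ to $L^2(\mu)$ with

$$F(B^\pi)=F(B)^\pi,\qquad\|F(B)-F(B')\|_\mu\le\omega(\|B-B'\|_\square),$$

where $\omega$ is nondecreasing. No particular architecture is assumed.

**Corollary 7 (Characterization of Approximately Equivariant Mappings).**

*(a) If $F$ is a GNN with a bounded modulus $\omega$ and $\omega(0+)=0$, then $F(A)$ is approximately equivariant with rate $\omega$.*

*(b) Let $f$ be approximately equivariant with rate $\kappa$. Let $\omega$ be nondecreasing, vanishing exactly at $0$, with $\omega^2$ concave and $\omega(t)\ge4\kappa\big(C/\sqrt{\log(2/t)}\big)$ on $(0,1]$. Then $f=F(A)$ for a GNN $F$ with modulus $\omega$.*

Taking a least concave majorant gives such an $\omega$ with $\omega(0+)=0$ that depends only on $\kappa$. Approximate active symmetry is therefore equivalent to passive symmetry together with cut-continuity, uniformly over all graphs.

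## 6 Discussion

Coarsenings account for every near-automorphism of a graph, one at a time. Accounting for all of them in one exactly symmetric model is also always possible, but it can require a continuous group.

Three limitations remain. First, we have not found the optimal exponent in Theorem 1: the best value of $\log(1/\delta)$ lies between $c\epsilon^{-2}$ and $C\epsilon^{-8}\log(1/\epsilon)$. Second, our construction of $\mathcal K$ is not an efficient algorithm. Third, as in [1], the cut norm is informative only for dense graphs, and a sparse theory would need different ideas.

## A Rounding Word Balls to Closed Subgroups

In this appendix we prove Theorem 2. We write $|\cdot|$ for the Frobenius norm, which gives a bi-invariant metric on $O(k)$. Let $\mathfrak g$ be the space of skew-symmetric matrices, and let $D=k^2$. Volume means Haar probability measure. We use three elementary facts.

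- **(E1)** If $\sum|\xi_i|\le1$, then $|e^{\xi_1}\cdots e^{\xi_m}-I-\sum\xi_i|\le(\sum|\xi_i|)^2$. This follows by expanding the series.
- **(E2)** For $\xi\in\mathfrak g$ we have $|e^\xi-I|\le|\xi|$. If $|g-I|\le1$, then $g=e^\xi$ for some $\xi\in\mathfrak g$ with $|\xi|\le2|g-I|$. Both follow by diagonalizing.
- **(E3)** An open ball of radius $t\le1$ has volume at least $(t/3k)^D$. Indeed, a maximal $t$-separated subset of $O(k)\subset\mathbb R^D$ has at most $(1+2\sqrt k/t)^D$ points.

Fix a large absolute constant $C_0$, on which no implied constant in Steps 1–4 depends. Put

$$\Lambda=\max(C_0k^5,\eta^{-1/D}),\qquad\theta=\Lambda^{-7},\qquad R_j=\theta^{5D+1-j}\ \ (0\le j\le D),\qquad\tau=\theta^2R_0^2.$$

By (E3),

$$\text{a ball of radius }\tau/2\text{ has volume at least }\Lambda^{-100D^2}\ge e^{-\Lambda/20}. \tag{3}$$

**Step 1: An almost closed word ball.** Let $U_j$ be the open $\tau/2$-neighborhood of $S^{5^j}$. By (3), some $j\le100D^2\log_2\Lambda$ satisfies $\operatorname{vol}U_{j+1}<2\operatorname{vol}U_j$. Put $n=2\cdot5^j$ and $Y=S^n$. Then $n\le\Lambda^{O(D^2)}$, which is the required bound.

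For $g\in Y^2$, the sets $gU_j$ and $U_j$ both lie in $U_{j+1}$, so they meet. Hence $g$ is within $\tau$ of $Y$. The distance $d_Y$ to $Y$ therefore satisfies

$$d_Y(gh)\le d_Y(g)+d_Y(h)+\tau,\qquad d_Y(g^{-1})=d_Y(g). \tag{4}$$

**Step 2: A scale at which $Y$ is flat.** Start with $\mathfrak v_0=0$. At stage $j$, look for $\xi_{j+1}\in\mathfrak g$ with

$$e^{\xi_{j+1}}\in Y,\qquad|\xi_{j+1}|\le R_j,\qquad\operatorname{dist}(\xi_{j+1},\mathfrak v_j)>\theta R_j.$$

If there is one, set $\mathfrak v_{j+1}=\mathfrak v_j+\mathbb R\xi_{j+1}$. The process stops at some $j\le D$. Put $R=R_j$, $\mathfrak v=\mathfrak v_j$ and $\mathfrak h=\mathfrak v^\perp\subseteq\mathfrak g$, and write $\xi^\perp$ for the $\mathfrak h$-component of $\xi$. Note that $R\le\theta^{4D+1}$. We claim that

$$d_Y(e^\xi)=|\xi^\perp|+O(\theta R)\qquad\text{for }\xi\in\mathfrak g,\ |\xi|\le R/4. \tag{5}$$

First let $\xi=\sum_{i\le j}t_i\xi_i\in\mathfrak v$. Each $\xi_i$ is at distance at least $\theta|\xi_i|$ from the span of its predecessors. Removing the last term repeatedly gives

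$$\sum|t_i\xi_i|\le(1+1/\theta)^D|\xi|\le\theta^{-2D}R\le\sqrt{\theta R}.$$

Round each $t_i$ toward zero to an integer $m_i$. This changes $\xi$ by at most $\sum_{i\le j}R_{i-1}\le2\theta R$. By (E1), $e^\xi$ is within $O(\theta R)$ of $\prod_i(e^{\xi_i})^{m_i}$. Since $|\xi_i|\ge\theta R_0$, this is a product of at most $1/(\theta R_0)$ elements of $Y$. By (4) it lies within $\tau/(\theta R_0)\le\theta R$ of $Y$. This proves (5) on $\mathfrak v$, and (E1) then gives the upper bound in (5) for all $\xi$.

For the lower bound, let $y\in Y$ be nearest to $e^\xi$. Then $|y-I|\le R/2$, so $y=e^\zeta$ with $|\zeta|\le R$. The stopping rule gives $|\zeta^\perp|\le\theta R$. Hence $|e^\xi-y|\ge|\xi-\zeta|-2R^2\ge|\xi^\perp|-3\theta R$, which proves (5).

Now rescale by setting $r=R/40$, $\rho=d_Y/r$ and $g_\xi=e^{r\xi}$. By (4), $\rho$ is subadditive up to $\tau/r\le\theta$. If $\rho(h)\le2$, write $h=g_\zeta y$ with $y\in Y$ and $|\zeta|\le4$, and put $\zeta(h)=\zeta^\perp$. This choice can be made measurably because $Y$ is finite. By (4), (5) and (E1),

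$$\rho(g_{-\xi}h)=|\zeta(h)-\xi|+O(\theta)\qquad\text{for }\xi\in\mathfrak h,\ |\xi|\le6. \tag{6}$$

In particular $|\zeta(h)|\le3$, and $h=g_{\zeta(h)}h'$ with $\rho(h')=O(\theta)$.

**Step 3: A nearly flat orbit.** Let $O(k)$ act on the real Hilbert space $L^2(O(k))$ by $(gv)(h)=v(g^{-1}h)$. Take the unit vector $v=e^{-\Lambda\rho^2}/Z$. Since $\rho\le\theta$ on the $\tau$-ball about $I$, (3) gives $Z^2\ge e^{-\Lambda/10}$. Hence $v\le\theta$ wherever $\rho\ge1$. Define a linear map $J:\mathfrak h\to L^2(O(k))$ by

$$(J\xi)(h)=2\Lambda\langle\zeta(h),\xi\rangle\,v(h)\,\mathbf 1_{\rho(h)\le2}.$$

We have three estimates:

$$\|gv-v\|=O(\Lambda^{-6})\qquad\text{if }\rho(g)=O(\theta); \tag{7}$$

$$\|g_\xi v-v-J\xi\|=O(\Lambda^2|\xi|^2+\Lambda^{-6})\qquad\text{if }\xi\in\mathfrak h,\ |\xi|\le1/\Lambda; \tag{8}$$

$$\|gv-v\|\ge1\qquad\text{if }\rho(g)\ge2. \tag{9}$$

For (7) and (8), note that where $\rho(h)>2$, both $v$ and its translate are at most $\theta$. Where $\rho(h)\le2$, the translate divided by $v$ equals $1+O(\Lambda\theta)$ in (7). In (8), by (6), this ratio equals

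$$\exp\big(2\Lambda\langle\zeta(h),\xi\rangle-\Lambda|\xi|^2+O(\Lambda\theta)\big)=1+2\Lambda\langle\zeta(h),\xi\rangle+O(\Lambda^2|\xi|^2+\Lambda\theta).$$

For (9), subadditivity gives $\rho(h)+\rho(g^{-1}h)\ge1.9$ for all $h$. Thus $\langle gv,v\rangle\le e^{-1.8\Lambda}/Z^2\le1/2$.

Let $\xi\in\mathfrak h$ with $0<|\xi|\le3$, and let $m=\lceil3/|\xi|\rceil\le6/|\xi|$. By (5), $\rho(g_\xi^m)\ge2$. So (9) and the triangle inequality give $\|g_\xi v-v\|\ge|\xi|/6$. Comparing this with (8) at $|\xi|=\Lambda^{-3}$, we obtain

$$\|J\xi\|\ge|\xi|/7\qquad\text{for all }\xi\in\mathfrak h. \tag{10}$$

Next suppose that $\|gv-v\|\le4\Lambda^{-4}$. By (9), $\xi=\zeta(g)$ is defined, and by (7), $\|gv-g_\xi v\|=O(\Lambda^{-6})$. Hence $|\xi|\le6\|g_\xi v-v\|=O(\Lambda^{-4})$. Now (8) gives

$$\operatorname{dist}(gv-v,\,J\mathfrak h)=O(\Lambda^{-6})\qquad\text{whenever }\|gv-v\|\le4\Lambda^{-4}. \tag{11}$$

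**Step 4: The stabilizer of a mode.** Let $s=\Lambda^{-5}$, and define the $O(k)$-invariant function

$$p(w)=\int_{O(k)}\exp\Big(-\frac{\|w-gv\|^2}{2s^2}\Big)\,dg,\qquad w\in L^2(O(k)).$$

The closed convex hull of the orbit of $v$ is compact, and projecting onto it does not decrease $p$. So $p$ has a global maximizer $w_0$.

By (3) and (7), the set $\{g:\|gv-v\|\le s\}$ has volume at least $e^{-\Lambda/20}$. Thus $p(w_0)\ge p(v)\ge e^{-\Lambda/2}$, and $w_0$ lies within $b:=s\sqrt\Lambda=\Lambda^{-9/2}$ of the orbit. After translating $w_0$, we may assume that $\|w_0-v\|\le b$. Define the closed subgroup

$$\mathcal K=\{g\in O(k):gw_0=w_0\}.$$

If $g\in\mathcal K$, then $\|gv-v\|\le2b<1$. By (9), $d_Y(g)\le2r\le\Lambda^{-D}\le\eta$. It remains to show that every element of $Y$ is close to $\mathcal K$.

Let $\mathcal B$ be the ball of radius $s\Lambda=\Lambda^{-4}$ about $v$. We claim that $\log p$ is strictly concave on every segment in $\mathcal B$ that is orthogonal to $J\mathfrak h$. For $w\in\mathcal B$, give $g$ the probability density proportional to the integrand of $p(w)$. For a unit vector $u\perp J\mathfrak h$, differentiation gives

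$$\partial_u^2\log p(w)=-s^{-2}+s^{-4}\operatorname{Var}\langle gv-v,u\rangle.$$

The $g$ with $\|gv-v\|\le s$ show that $p(w)\ge e^{-\Lambda^2}$. The $g$ with $\|gv-v\|>4s\Lambda$ contribute at most $e^{-9\Lambda^2/2}$ to $p(w)$. By (11), the variance is therefore at most $O(\Lambda^{-12})+4e^{-3\Lambda^2}<s^2$. This proves the claim.

Fix $y\in Y$. For $\xi\in\mathfrak h$ with $|\xi|\le21b$, put

$$e(\xi)=g_\xi w_0-yw_0-J\xi=(g_\xi-y)(w_0-v)+(g_\xi v-v-J\xi)+(v-yv).$$

By (7) and (8), $\|e(\xi)\|\le2b+O(\Lambda^{-6})\le3b$. Let $\Pi$ be the orthogonal projection onto $J\mathfrak h$. By (10), the continuous map $\xi\mapsto-J^{-1}\Pi e(\xi)$ sends the ball $\{|\xi|\le21b\}$ of $\mathfrak h$ to itself. By Brouwer's theorem it has a fixed point $\xi$.

At this point, $g_\xi w_0-yw_0=(I-\Pi)e(\xi)$ is orthogonal to $J\mathfrak h$ and has norm at most $3b$. Since $\|yw_0-v\|\le2b$, both $g_\xi w_0$ and $yw_0$ lie in $\mathcal B$. Both are global maximizers of $p$, so strict concavity forces them to coincide. Hence $g_{-\xi}y\in\mathcal K$, and this element is within $r|\xi|\le\eta$ of $y$. ∎

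## B Proofs of the Results on Graphs

### B.1 Proofs for Exact Symmetry via Graphons

**Lemma 8 (Action on the Leading Eigenspaces).** *Let $G$ be a graph and $0<\epsilon\le1/2$. There are mutually orthogonal sums $E_0,E_1,\dots$ of eigenspaces of $A$, with projections $\Pi_b$ and $\Pi=\sum_b\Pi_b$, such that:*

1. *$\dim E_b\le4^{-b}\epsilon^{-2}$, and $E=\bigoplus_bE_b$ has dimension $k\le\epsilon^{-2}$;*
2. *$\|A\Pi_b\|_{\rm op}\le2^{b+2}\epsilon$ and $\|A(I-\Pi)\|_{\rm op}\le2\epsilon$;*
3. *for every $\delta$ and every $\pi\in\mathcal A_G^\delta$, there is an orthogonal operator $O_\pi$ on $E$ that preserves each $E_b$ and satisfies $\|(P_\pi-O_\pi)\Pi\|_F\le3\epsilon^{-4}\sqrt\delta$.*

*Proof.* The eigenvalues satisfy $\sum\lambda_j^2\le1$, so at most $\epsilon^{-2}$ of them have $|\lambda_j|\ge\epsilon$. Hence each interval $(2^b\epsilon,2^b\epsilon+\epsilon)$ contains a point $t_b$ at distance at least $\epsilon^3/4$ from every $|\lambda_j|$. Let $E_b$ be spanned by the eigenvectors with $t_b<|\lambda_j|<t_{b+1}$. This gives the first two statements.

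Let $\phi\in E_b$ be a unit eigenvector with eigenvalue $\lambda$. By (2),

$$\|(A-\lambda)P_\pi\phi\|_2=\|(AP_\pi-P_\pi A)\phi\|_2\le\sqrt\delta.$$

Eigenvalues outside $E_b$ differ from $\lambda$ by at least $\epsilon^3/2$, so $\|(I-\Pi_b)P_\pi\phi\|_2\le2\epsilon^{-3}\sqrt\delta$.

On $E_b$, let $O_\pi$ be an orthogonal polar factor of $\Pi_bP_\pi|_{E_b}$. The singular values $s_i$ of the latter lie in $[0,1]$, so

$$\|(\Pi_bP_\pi-O_\pi)\Pi_b\|_F^2=\sum(1-s_i)^2\le\sum(1-s_i^2)=\|(I-\Pi_b)P_\pi\Pi_b\|_F^2.$$

Summing over $b$ gives $\|(P_\pi-O_\pi)\Pi\|_F^2\le8k\epsilon^{-6}\delta$. ∎

*Proof of Theorem 1.* It suffices to prove the theorem with errors $27\epsilon$ and then rescale $\epsilon$. Apply Lemma 8. If $k=0$, take $W=0$ and let $T_\pi$ permute the intervals. Assume from now on that $k\ge1$.

**Step 1: The group.** Let $\Phi:[N]\to\mathbb R^k$ list an orthonormal basis of $E$. For each $\pi\in\mathcal A_G^\delta$, Lemma 8 gives $U_\pi\in O(k)$ with

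$$\|\Phi\circ\pi-U_\pi\Phi\|_2\le3\epsilon^{-4}\sqrt\delta.$$

Such errors add under composition and are unchanged under inversion. Also $\|(U-g)\Phi\|_2=\|U-g\|_F$ for all matrices $U,g$.

Apply Theorem 2 with $\eta=\epsilon^2$ and $S=\{I\}\cup\{U_\pi^{\pm1}:\pi\in\mathcal A_G^\delta\}$. We get $\mathcal K$ and $n\le\exp(O(\epsilon^{-8}\log(1/\epsilon)))$. This bound does not involve $\delta$, so for large $C$ we have $3n\epsilon^{-4}\sqrt\delta\le\epsilon^2$ and $n\delta\le\epsilon$.

Call a pair $(\pi,g)\in\mathcal S_N\times\mathcal K$ *matched* if

$$\operatorname{def}(\pi)\le\epsilon\qquad\text{and}\qquad\|\Phi\circ\pi-g\Phi\|_2\le2\epsilon^2.$$

Every $\pi\in\mathcal A_G^\delta$ is matched with some $g$, because $S\subseteq S^n$. Every $g\in\mathcal K$ is matched with a product of at most $n$ elements of $\mathcal A_G^\delta$.

**Step 2: An invariant latent space.** Let $\gamma$ be the law of $(x,\Phi(x)+\epsilon Z)$, where $x$ is uniform in $[N]$ and $Z$ is an independent standard Gaussian in $\mathbb R^k$. Gaussians with covariance $\epsilon^2I$ and means $a,a'$ are within total variation distance $|a-a'|/2\epsilon$. Hence $d_{\rm TV}((\pi\times g)_*\gamma,\gamma)\le\epsilon$ for every matched pair.

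It follows that the second marginal $\nu$ of $\gamma$ is within $\epsilon$ of the $\mathcal K$-invariant measure $\bar\nu=\int_{\mathcal K}g_*\nu\,dg$. Gluing $\gamma$ to an optimal coupling of $\nu$ and $\bar\nu$ gives a law $\bar\gamma$ whose marginals are uniform and $\bar\nu$, with $d_{\rm TV}(\bar\gamma,\gamma)\le\epsilon$. Thus

$$d_{\rm TV}((\pi\times g)_*\bar\gamma,\bar\gamma)\le3\epsilon\qquad\text{for every matched pair.} \tag{12}$$

Let $p_x(z)$ be the conditional probability of $x$ given $z$ under $\bar\gamma$. Give $\Omega=\mathbb R^k\times[0,1)$ the product of $\bar\nu$ and Lebesgue measure. Cut the fiber over $z$ into consecutive intervals of lengths $p_1(z),\dots,p_N(z)$, and let $\iota=x$ on the $x$-th one. Then $(\iota,z)$ has law $\bar\gamma$. Each set $\{\iota=x\}$ is an atomless standard measure space of mass $1/N$. We may therefore identify $\Omega$ with $[0,1]$ so that $\iota$ is the map of Section 2.

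**Step 3: The lifts.** For a matched pair $(\pi,g)$, define $T$ by mapping the fiber over $z$ to the fiber over $gz$ as follows. For each $x$, translate the initial piece of length $\min(p_x(z),p_{\pi x}(gz))$ of interval $x$ onto the initial piece of interval $\pi x$. Match what is left of the two fibers in increasing order, preserving length.

Since $g$ preserves $\bar\nu$, the map $T$ is a measure preserving bijection, and $z\circ T=gz$. The leftover set has measure

$$\int\sum_x\big(p_x(z)-p_{\pi x}(gz)\big)_+\,d\bar\nu(z),$$

which is the distance in (12). So $T$ $3\epsilon$-follows $\pi$. Consequently

$$\|W_G^T-W_G\|_\square\le6\epsilon+\operatorname{def}(\pi)\le7\epsilon. \tag{13}$$

**Step 4: The graphon.** Let $\mathcal E$ be conditional expectation given $z$. The graphon $W_0=\mathcal EW_G\mathcal E$ is given by the kernel

$$w_0(z,z')=\sum_{x,y}p_x(z)A(x,y)p_y(z')\in[0,1].$$

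Fix $|u|\le1$. By Lemma 8, $W_Gu=(\langle a,\Phi\rangle+e)\circ\iota$ for some $a\in\mathbb R^k$ with $|a|\le1$ and some $e$ with $\|e\|_2\le2\epsilon$. Moreover $|W_Gu|\le1$.

Let $\psi(z)$ be $\langle a,z\rangle$ clipped to $[-1,1]$. The mean of $|W_Gu-\psi|$ is at most $3\epsilon$ under $\gamma$, and hence at most $5\epsilon$ under $\bar\gamma$. Since $\mathcal E\psi=\psi$, we get $\|(I-\mathcal E)W_G\|_\square\le10\epsilon$. Using this on both sides gives $\|W_0-W_G\|_\square\le20\epsilon$.

For any $g\in\mathcal K$, choose a matched $\pi$ and its lift $T$. The kernel $w_0(gz,gz')$ equals $W_0^T$, which by (13) is within $27\epsilon$ of $W_G$. By convexity, so is the graphon $W$ defined by

$$w(z,z')=\int_{\mathcal K}w_0(gz,gz')\,dg.$$

This kernel is $\mathcal K$-invariant. Therefore every lift from Step 3 is an automorphism of $W$. ∎

### B.2 Proofs for Exact Symmetry via Graph Coarsening

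*Proof of Theorem 3.* It suffices to obtain errors $O(\epsilon)$. Write $P=P_\pi$ and $L=\lceil1/\epsilon\rceil$. Let $N_0=\exp(C_1\epsilon^{-2})$, where the large constant $C_1$ is chosen before $C$.

Suppose first that $N\le N_0$. The entries of $A^\pi-A$ are at most $N^2\delta$ in absolute value, and the orbits of $\pi$ on pairs have length at most $N^2$. Averaging $A$ over these orbits changes each entry by at most $N^4\delta\le\epsilon$. We then take singleton clusters and $\sigma=\pi$. From now on, assume that $N>N_0$.

**Step 1: An approximate period.** For each eigenvalue of $O_\pi$ on $E_b$, cut the unit circle into $7\cdot4^b$ equal arcs. Apply Dirichlet's pigeonhole argument to the powers of $O_\pi^{L!}$. This gives a positive multiple $q$ of $L!$ with $\|(O_\pi^q-I)\Pi_b\|_{\rm op}\le4^{-b}$ for all $b$, and

$$q\le L!\prod_b(7\cdot4^b)^{\dim E_b}=\exp(O(\epsilon^{-2})).$$

For large $C$ we have $q\delta\le\epsilon$ and, by telescoping, $\|(P^q-O_\pi^q)\Pi\|_{\rm op}\le3q\epsilon^{-4}\sqrt\delta\le\epsilon$. Lemma 8 now yields

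$$\|(P^q-I)A\|_{\rm op}\le\epsilon+\sum_b4^{-b}2^{b+2}\epsilon+4\epsilon=13\epsilon. \tag{14}$$

**Step 2: Labels.** By the weak regularity lemma [20], there is a partition into $\exp(O(\epsilon^{-2}))$ cells such that $A$ is within $\epsilon$ of its block average in cut norm. Call a cycle of $\pi$ *short* if its length is less than $L$, and *long* otherwise. Refine the partition so that each cell $Q$ lies either in short cycles of one common length $q_Q$, or in long cycles. In the second case put $q_Q=q$. In both cases $q_Q$ divides $q$.

Let $\mathcal E$ denote averaging over the refined cells. Then $\|(I-\mathcal E)A\|_\square\le2\epsilon$, and so

$$\|(I-\mathcal E)P^jA\|_\square=\|(I-\mathcal E)A^{\pi^j}\|_\square\le4\epsilon\qquad(0\le j<q). \tag{15}$$

A *label* is a pair $(Q,t)$ with $t\in\mathbb Z/q_Q$, and we write $(Q,t)+s=(Q,t+s)$. There are $M=\exp(O(\epsilon^{-2}))$ labels. Let $a_{(Q,t)}$ be the mean of the rows $A(\pi^ty,\cdot)$ over $y\in Q$, where $t$ is represented in $\{0,\dots,q-1\}$. The choice of representative does not matter.

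We assign labels by a randomized Rokhlin tower. Cut each long cycle into consecutive segments with lengths in $[L,2L)$, and regard each short cycle as one segment. For each segment $x_0,\pi x_0,\dots$, draw an independent uniform $t_0\in\mathbb Z/q$. Set

$$t(\pi^ix_0)=(t_0+i)\bmod q,\qquad\ell(x)=\big(\text{the cell of }\pi^{-t(x)}x,\ t(x)\big).$$

For $0\le s<q$, define the matrix $D_s(x,\cdot)=A(\pi^sx,\cdot)-a_{\ell(x)+s}$.

**Step 3: A good outcome.** If $x$ is a uniformly random node, then $(\pi^{-t(x)}x,t(x))$ is uniform on $[N]\times\{0,\dots,q-1\}$. We bound three quantities in expectation.

*Irregular nodes.* We have $\ell(\pi x)=\ell(x)+1$ unless $x$ lies on a long cycle and either ends a segment or has $t(x)=q-1$. The expected fraction of exceptions is at most $1/L+1/q\le2\epsilon$.

*Imbalance.* The number of nodes with label $(Q,t)$ has mean $|Q|/q_Q$ and variance at most $2LN$. For each $Q$, discard nodes so that every label $(Q,t)$ occurs as often as the rarest one. The expected number of discarded nodes is at most $2qM\sqrt{2LN}$. This is at most $\epsilon N$ when $C_1$ is large.

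*The matrices $D_s$.* For fixed $|u|\le1$, (14) and (15) give

$$\mathbb E\|D_su\|_1=\frac1q\sum_{t=0}^{q-1}\big\|P^{t+s}Au-\mathcal EP^{(t+s)\bmod q}Au\big\|_1\le17\epsilon.$$

Split the nodes into at most $2L$ classes according to their position within a segment. Within a class the rows of $D_s$ are independent, and they have $L^2$ norm at most one. Apply symmetrization with random signs $\varepsilon_x$, and then the contraction principle [21], to each class. This gives

$$\mathbb E\sup_{|u|\le1}\big(\|D_su\|_1-\mathbb E\|D_su\|_1\big)\le\frac2N\sum_{\text{classes}}\mathbb E\Big\|\sum_{x\in\text{class}}\varepsilon_xD_s(x,\cdot)\Big\|_2\le\frac{4L}{\sqrt N}.$$

The supremum is nonnegative, so we may sum over $s$. For large $C_1$ we get $\mathbb E\max_s\|D_s\|_\square\le17\epsilon+4qL/\sqrt N\le18\epsilon$.

Fix an outcome in which the fraction of irregular nodes, the fraction of discarded nodes, and $\max_s\|D_s\|_\square$ are all $O(\epsilon)$.

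**Step 4: The coarsening.** The clusters are the label classes of the retained nodes, together with one cluster of discarded nodes. Put $\sigma x=\pi x$ whenever $x$ and $\pi x$ are retained and $\ell(\pi x)=\ell(x)+1$. The clusters with labels $\ell$ and $\ell+1$ have equal size. So $\sigma$ extends to a permutation that shifts the labels of all retained nodes by one and fixes the discarded nodes. It differs from $\pi$ on $O(\epsilon N)$ nodes.

Let $\mathcal G\ni\sigma$ be the group of permutations $g$ that preserve the discarded cluster and shift the labels of all retained nodes by a common $s\in\{0,\dots,q-1\}$. For such a $g$ and any retained $x$,

$$A(gx,\cdot)-A(\pi^sx,\cdot)=D_0(gx,\cdot)-D_s(x,\cdot).$$

Hence $\|(P_g-P^s)A\|_\square=O(\epsilon)$. Using this on rows and on columns gives $\|A^g-A^{\pi^s}\|_\square=O(\epsilon)$. Since $\operatorname{def}(\pi^s)\le q\delta\le\epsilon$, we conclude that $\operatorname{def}(g)=O(\epsilon)$.

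Let $\mathcal E'$ denote averaging over clusters. It is the mean of $P_g$ over the $g$ with $s=0$, so $\|\mathcal E'A\mathcal E'-A\|_\square=O(\epsilon)$. Let $B$ be the mean of $(\mathcal E'A\mathcal E')^g$ over $g\in\mathcal G$. Then $B$ is constant on products of clusters, is preserved by $\sigma$, and is within $O(\epsilon)$ of $A$. ∎

*Proof of Theorem 4.* The graph is a rigid circulant plus a slowly varying degree term. The circulant forces the powers of any corrected shift to remain shifts, and the degree term rules out long shifts.

**Step 1: The graph.** The node set is $\mathbb Z_N$. Let $\chi(x)=e^{2\pi ix/N}$ (only here is $\pi$ a number), and let $k=\lceil16\log N\rceil$. Choose $a_1,\dots,a_k\in\mathbb Z_N$ such that:

- $\frac1k\sum_j\operatorname{Re}\chi(a_jd)\le\frac12$ for every $d\ne0$;
- $\sum n_ja_j\ne0$ for all integers $n_j$ with $0<\sum|n_j|\le4$.

A random choice violates the first condition with probability at most $Ne^{-k/8}\le1/N$, by Hoeffding's inequality. It violates the second with probability at most $(2k+1)^4/N$. So such a choice exists.

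Put $F(x)=\sqrt{2/k}\sum_j\operatorname{Re}\chi(a_jx)$. The second condition gives $\mathbb EF^4\le3$. Let $h$ be $F/100$ clipped to $[-1,1]$. Then $|F-100h|\le F^2/100$, so $\|F-100h\|_2\le0.02$. With $p=\operatorname{Re}\chi$, define

$$A(x,y)=\tfrac12+\tfrac16\big(h(x-y)+p(x)+p(y)\big).$$

The shift $x\mapsto x+1$ changes each entry by at most $3/N$.

**Step 2: The powers stay close to shifts.** Let $\beta=10^{-8}$. Suppose that $\|W-W_G\|_\square\le\epsilon=c/\sqrt{\log N}$, and that an automorphism $T$ of $W$ $\beta$-follows the shift. For every $s\ge1$ we have $\|W_G^{T^s}-W_G\|_\square\le2\epsilon$. Testing against the constant function gives

$$\|p\circ\iota\circ T^s-p\circ\iota\|_1\le12\epsilon. \tag{16}$$

Put $y_s=\iota\circ T^s-s$. It follows that the kernel

$$U_s(\alpha,\alpha')=h(y_s\alpha-y_s\alpha')-h(\iota\alpha-\iota\alpha')$$

has cut norm at most $36\epsilon$.

Let $\beta_s$ be the measure of $Z_s=\{y_s\ne\iota\}$. Then $\beta_1\le\beta$ and $\beta_{s+1}\le\beta_s+\beta_1$. We show that $\beta_s\le2\beta$ implies $\beta_s\le\beta$. By induction, this gives $\beta_s\le\beta$ for all $s$.

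Fix $\alpha\in Z_s$ and put $\Delta(\alpha')=F(y_s\alpha-\iota\alpha')-F(\iota\alpha-\iota\alpha')$. The functions $\chi_j=\chi(a_j\iota)$ are orthonormal, and

$$\frac1k\sum_j|\langle\Delta,\chi_j\rangle|=\frac1k\sum_j\frac{|\chi(a_j(y_s\alpha-\iota\alpha))-1|}{\sqrt{2k}}\ge\frac{0.35}{\sqrt k}.$$

The function $\Delta'=100\,U_s(\alpha,\cdot)\mathbf 1_{Z_s^c}$ satisfies

$$\|\Delta-\Delta'\|_2\le0.04+\|\Delta\|_4\,\beta_s^{1/4}\le0.1.$$

By Bessel's inequality and Cauchy–Schwarz, $\frac1k\sum_j|\langle\Delta',\chi_j\rangle|\ge1/(4\sqrt k)$. Integrating over $\alpha\in Z_s$, and treating real and imaginary parts separately, we obtain

$$\frac{\beta_s}{4\sqrt k}\le100\max_j\big\|U_s(\mathbf 1_{Z_s^c}\bar\chi_j)\big\|_1\le7200\,\epsilon.$$

For a small enough $c\le\beta$, this gives $\beta_s\le\beta$.

**Step 3: A contradiction.** Take $s=(N-1)/2$. The left side of (16) is at least $\mathbb E_x|p(x+s)-p(x)|-2\beta$. For large $N$ this exceeds $1$, which contradicts (16). ∎

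*Proof of Theorem 5.* By Jordan's theorem (see [15]), every finite subgroup of $O(3)$ has an abelian normal subgroup of bounded index. So there is an integer $m\ge1$ such that $m$-th powers commute in every finite subgroup of $O(3)$. Fix rotations $R_1,R_2$ whose $m$-th powers do not commute.

Partition the unit sphere of $\mathbb R^3$ into $N$ cells of equal area and diameter $o(1)$ as $N\to\infty$. Let $X(x)$ be a point in cell $x$, and put

$$A(x,y)=\tfrac12\big(1+\langle X(x),X(y)\rangle\big).$$

By Hall's theorem there is a permutation $\pi_i$ such that cell $\pi_ix$ meets the image of cell $x$ under $R_i$, for every $x$. Then $X\circ\pi_i=R_iX+o(1)$ uniformly, and $\operatorname{def}(\pi_i)=o(1)$.

We claim that some $c>0$ works for all $N\ge1/c$. If not, then along a sequence $N\to\infty$ there are groups $\mathcal G$ of maximal defect $o(1)$, containing elements $\sigma_i$ with $\|X\circ\sigma_i-R_iX\|_2=o(1)$. Let $B$ be the mean of $A^\sigma$ over $\sigma\in\mathcal G$. By (2), $\|B-A\|_{\rm op}=o(1)$.

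The functions $1,\sqrt3X_1,\sqrt3X_2,\sqrt3X_3$ are orthonormal up to $o(1)$, and

$$A=\tfrac12\,1\otimes1+\tfrac16\sum_j\sqrt3X_j\otimes\sqrt3X_j.$$

Hence the spectral subspace of $B$ for the interval $(1/12,1/3)$ is three-dimensional, and it has an orthonormal basis $\Psi$ with $\|\Psi-\sqrt3X\|_2=o(1)$. This subspace is $\mathcal G$-invariant. So $\Psi\circ\sigma=U_\sigma\Psi$, where the matrices $U_\sigma$ form a finite subgroup of $O(3)$. But

$$U_{\sigma_i}=\mathbb E\big[(\Psi\circ\sigma_i)\Psi^\top\big]\longrightarrow R_i.$$

Therefore $R_1^m$ and $R_2^m$ commute, a contradiction. ∎

### B.3 Proofs for the Applications

*Proof of Corollary 6.* (a) Convolution with $W$ is an admissible $F$, and the resulting map is within $\epsilon$ of $X\mapsto AX$.

For regularity, let $T=T_\pi$ and $Y=F(X\circ\iota)$. The signals $X\circ\pi\circ\iota$ and $X\circ\iota\circ T$ are within $2\epsilon$. Hence $F(X\circ\pi\circ\iota)$ is within $2\epsilon$ of $Y\circ T$. For any signal $u$ with $|u|\le1$,

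$$\big\langle\operatorname{pool}(Y\circ T)-\operatorname{pool}(Y)\circ\pi,\ u\circ\pi\big\rangle=\big\langle Y\circ T,\ u\circ\pi\circ\iota-u\circ\iota\circ T\big\rangle\le2\epsilon.$$

The total equivariance error is therefore at most $4\epsilon$.

(b) Take $c$, $G$ and $X$ from Theorem 5, and suppose that $\mathcal H_{\mathcal G}$ is $(c/2,\delta)$-faithful. Expressivity gives $\|AP_\sigma-P_\sigma A\|_\square\le c$ for all $\sigma\in\mathcal G$, so $\mathcal G\subseteq\mathcal A_G^c$.

Let $f(X')$ be the constant signal with value $\min\big(1,\min_{\sigma\in\mathcal G}\|X'-X\circ\sigma\|_1\big)$. Then $f\in\mathcal H_{\mathcal G}$ and $f(X)=0$. By Theorem 5, $f(X\circ\pi_i)>c$ for some $i$. This contradicts regularity. ∎

*Proof of Corollary 7.* (a) If a coarsening with matrix $B$ has error at most $\epsilon$, then $F(B)$ is $\mathcal G_{G\to G'}$-equivariant and lies within $\omega(\epsilon)$ of $F(A)$. The orthogonal projection of $F(A)$ is at least as close.

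(b) Let $\operatorname{def}(\pi)\le t$ with $t\in(0,1]$, and put $\epsilon=C/\sqrt{\log(2/t)}$. We claim that $\pi$ is a product of at most two symmetries of coarsenings of error at most $\epsilon$.

If $\epsilon>1/2$, a single cluster with weight $1/2$ suffices. Otherwise, for large $C$, Theorem 3 gives such a symmetry $\sigma$ for which $\sigma^{-1}\pi$ moves at most $\epsilon N$ nodes. Merge these nodes into one cluster, give all entries in their rows and columns the weight $1/2$, and leave the other nodes as singletons. This coarsening has error at most $\epsilon$, and its group contains $\sigma^{-1}\pi$. The claim follows.

Each of the two factors moves $f$ by at most $2\kappa(\epsilon)$. Hence $\|f^\pi-f\|_\mu\le\omega(\operatorname{def}\pi)$, where the case of zero defect follows by letting $t\to0$. So the map $F_0:A^\pi\mapsto f^\pi$ is well defined on the orbit of $A$, and it satisfies

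$$\|F_0(B)-F_0(B')\|_\mu^2\le d(B,B'):=\omega(\|B-B'\|_\square)^2.$$

Since $\omega^2$ is concave, $d$ is a metric. Minty's theorem [22] states that a Hilbert-space-valued map satisfying this inequality on a subset of a metric space extends to the whole space with the same inequality. Extend $F_0$ to all graphs on $[N]$, and set

$$F(B)=\frac1{N!}\sum_{\pi\in\mathcal S_N}F_0(B^\pi)^{\pi^{-1}}.$$

Then $F$ is a GNN with modulus $\omega$, and $F(A)=f$. ∎
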